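\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{mathtools,amssymb}
\usepackage{pifont,enumerate}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Nearly optimal rates for generalized matrix nearness]{Nearly optimal dimension-free rates for generalized matrix nearness problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, up to a logarithmic factor, $\sqrt{\kappa}\log(1/\eps)$ matrix operations are necessary and sufficient to reduce by a factor $\eps$ the error of an approximate minimizer of $\norm{A-BXC}$ over positive semidefinite $X$. Here $B$ and $C^\tp$ have full column rank, the product $\kappa$ of their condition numbers is large, and $\eps$ is at most a fixed negative power of $\kappa$. For general closed convex constraints with an inexpensive projection the count is $\kappa\log(1/\eps)$. So the Li--Lim iteration is nearly optimal in general but not for the semidefinite cone. The lower bounds involve no oracle and no complexity assumption. They hold for every method composed of sums, products, inverses, square roots, Sylvester solves, and semidefinite projections, with scalars chosen in any manner, as long as the sizes and magnitudes involved are at most exponential in a power of $\kappa\log(1/\eps)$. They are worst-case bounds over all dimensions, attained on exponentially large matrices.
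\end{abstract}

\maketitle

\section{Introduction}

In \cite{LL}, Li and Lim studied the generalized matrix nearness problem
\begin{equation}\label{eq:pro}
\min_{X\in\mathcal{S}}\;\norm{A-BXC}
\end{equation}
in the Frobenius norm. For some sets $\mathcal{S}$ they solved it with a fixed number of matrix decompositions. For other closed convex sets they gave an iteration that reduces the error by a factor $\eps$ in $O(\kappa\log(\kappa/\eps))$ steps, whatever the dimension, where
\[
\kappa\coloneqq\kappa_2(B)\kappa_2(C)
\]
and $B$ and $C^\tp$ have full column rank. A prominent set of the second kind is the positive semidefinite cone. Here $B=C=I$ requires one eigenvalue decomposition \cite{Hig}, whereas $C=I$ is the semidefinite Procrustes problem, which goes back to \cite{Brock,All}. The best dimension-free linear rate for it that we know of in the literature is $1-1/\kappa$, due to Gillis and Sharma \cite{GS}. See \cite{WLL,NP} for recent work on \eqref{eq:pro}.

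Is a power of $\kappa$ the price of these problems, or only of these algorithms? Lower bounds for gradient or matrix--vector oracles \cite{NY,DEM} do not answer this, since $A$, $B$, $C$ are known and may be inverted and decomposed. A positive definite Sylvester equation, for example, costs a gradient method a power of the condition number, and yet two eigenvalue decompositions solve it. We will therefore charge one unit for each of the following \emph{matrix operations}:
\begin{dingautolist}{192}
\item\label{it:lin} linear combination $\alpha M+\beta N$, product $MN$, transpose $M^\tp$;
\item\label{it:inv} inverse $M^{-1}$;
\item\label{it:syl} solution $T$ of a Sylvester equation $MT+TN=R$ with $M,N\succ0$;
\item\label{it:sqrt} square root $M^{1/2}$ of $M\succ 0$;
\item\label{it:abs} absolute value $\abs{M}=(M^2)^{1/2}$ of a symmetric $M$.
\end{dingautolist}
A few of these give the semidefinite projection $(M+\abs{M})/2$, a polar factor, or a spectral projector of a symmetric matrix. An algorithm may use precomputed matrices that depend on anything except $A$. It may choose its operations and scalars with full knowledge of $A$, so step sizes, inner products, and branching are free. This covers the iterations in \cite{LL,GS,Ovi}, their Anderson accelerations, and inner conjugate gradient loops with Sylvester preconditioners. We assume that all sizes and magnitudes are bounded by some $\Gamma$, as made precise in Section~\ref{sec:model}. For large $\kappa$, for $\eps\le\kappa^{-c}$ with $c$ an absolute constant, and for $\Gamma$ large enough to hold our instances, we prove the following.
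\begin{enumerate}[\upshape (i)]
\item For the semidefinite cone, $O(\sqrt{\kappa}\log(1/\eps))$ operations reduce the error of any initial point by a factor $\eps$ (Theorem~\ref{thm:upper}).
\item For general $\mathcal{S}$, the worst case requires $\Omega(\kappa\log(1/\eps)/\log\log\Gamma)$ operations, even if $\mathcal{S}$ is a subspace whose projection costs $O(1)$ operations (Theorem~\ref{thm:general}).
\item For the semidefinite cone, the worst case requires $\Omega(\sqrt{\kappa}\log(1/\eps)/\log\log\Gamma)$ operations, even if $C=I$ and $B$ has two distinct singular values (Theorem~\ref{thm:warm}).
\item For such $B$ and $C$ and any fixed $0<\beta<1/2$, reaching relative error $\kappa^{-c/\beta}$ from the zero matrix requires $\kappa^{1/2-\beta}/\log\log\Gamma$ operations in the worst case (Theorem~\ref{thm:cold}).
\end{enumerate}
If $\Gamma$ is exponential in a power of $\kappa\log(1/\eps)$, then $\log\log\Gamma=O(\log\kappa+\log\log(1/\eps))$. The optimal exponent of $\kappa$ is thus $1$ for general constraints and $1/2$ for the semidefinite cone. By (iv), the exponent $1/2$ cannot be lowered in exchange for any power of $\log(1/\eps)$.

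Two restrictions should be kept in mind. The dimension of our instances is exponential in the lower bound, so the theorems concern dimension-free guarantees like those of \cite{LL,GS} and do not exclude better bounds that grow with the dimension. Also, entrywise products, vectorization, and extraction of a diagonal or of an eigenvector basis are not among \ref{it:lin}--\ref{it:abs}. In particular we do not cover interior point methods that assemble a Newton system in all entries of $X$.

The upper bound (i) is a short combination of the generalized singular value decomposition with Peaceman--Rachford splitting \cite{LM,GB}. Our main results are (iii) and (iv). They rest on the fact that a matrix operation increases the numerical rank of a perturbation by only a modest factor. This is familiar from displacement rank \cite{KKM}, low-rank Sylvester solvers \cite{Pen,BT}, and updates of matrix functions \cite{BKS}, where it serves to make algorithms fast. We use it to show that they must be slow, by finding a perturbation of $A$ whose effect on the minimizer has numerical rank $2^{\Omega(\sqrt{\kappa}\log(1/\eps))}$ times its own. For (ii) we may design $\mathcal{S}$ to suit ourselves, and the example resembles spin chains with large entanglement relative to their spectral gap \cite{GH}. For (iii) the set is given. We will need a three-term matrix equation whose solution has very slowly decaying singular values (see \cite{BB} for conditions that give fast decay), and we obtain one from nonnormal matrices with prescribed power sums of eigenvalues.

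Throughout, $B$ and $C^\tp$ have full column rank, so that \eqref{eq:pro} has a unique minimizer $X_*$. We write $\norm{\,\cdot\,}_2$ for the spectral norm, $\langle M,N\rangle=\tr(M^\tp N)$, and $\log$ for the logarithm to base two. The notation $M\succeq0$ includes symmetry. The distance from $M$ to the matrices of rank at most $r$ is
\[
d_r(M)\coloneqq\Bigl[\sum_{i>r}\sigma_i(M)^2\Bigr]^{1/2}.
\]
We have not tried to optimize constants, and those in Section~\ref{sec:psd} are very large.

\section{Iterative solution via GSVD}\label{sec:upper}

Let $\mathcal{S}$ be the cone of $n\times n$ positive semidefinite matrices. The \textsc{gsvd} \cite{PS}, used in \cite{LL} for the symmetry constraint, gives an invertible $V$ for which $V^\tp B^\tp BV$ and $V^\tp CC^\tp V$ are diagonal. Rescale its columns $v_i$ so that
\begin{equation}\label{eq:gsvd}
V^\tp B^\tp BV=\Sigma,\qquad V^\tp CC^\tp V=\Sigma^{-1},
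\end{equation}
with $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$. As $\sigma_i=\norm{Bv_i}/\norm{C^\tp v_i}$, we have $\sigma_i/\sigma_j\le\kappa$. The substitution $X=VYV^\tp$ preserves $\mathcal{S}$ and, up to an additive constant, turns the square of \eqref{eq:pro} into
\begin{equation}\label{eq:red}
\min_{Y\succeq0}\;\langle Y,\cW(Y)\rangle-2\langle Q,Y\rangle,\qquad \cW(Y)\coloneqq\tfrac12(\Sigma Y\Sigma^{-1}+\Sigma^{-1}Y\Sigma),
\end{equation}
where $Q$ is the symmetric part of $V^\tp B^\tp AC^\tp V$. This reduction holds whenever \eqref{eq:gsvd} does, whether or not $\Sigma$ is diagonal. In an eigenbasis of $\Sigma$, the operator $\cW$ multiplies $y_{ij}$ by
\[
w_{ij}\coloneqq\tfrac12(\sigma_i/\sigma_j+\sigma_j/\sigma_i),\qquad 1\le w_{ij}\le w\coloneqq\max_{i,j}w_{ij}\le\kappa.
\]
The minimizer of \eqref{eq:red} is characterized by
\begin{equation}\label{eq:kkt}
Y\succeq0,\qquad Z\coloneqq\cW(Y)-Q\succeq0,\qquad YZ=0.
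\end{equation}
For any $\lambda>0$ these imply $\lambda Y+Z=\abs{\lambda Y-Z}$, that is,
\begin{equation}\label{eq:fix}
(\lambda+\cW)(Y)=Q+\abs{Q+(\lambda-\cW)(Y)}.
\end{equation}
Iterating \eqref{eq:fix} gives Algorithm~\ref{algo:psd}, a form of Peaceman--Rachford splitting. The choice of $\lambda$ and the contraction argument below are the standard ones \cite{LM,GB}.

\begin{algorithm}[htb]
\caption{Generalized semidefinite constrained approximation}\label{algo:psd}
\begin{algorithmic}[1]
\Require $A$, $B$, $C$, a symmetric initial point $X_0$;
\State compute $V$ and $\Sigma$ in \eqref{eq:gsvd} and $Q$ in \eqref{eq:red};
\State set $\lambda=\sqrt{w}$ and $Y_0=V^{-1}X_0V^{-\tp}$;
\For{$k=0,1,2,\dots$}
\State compute $R=Q+\abs{Q+\lambda Y_k-\cW(Y_k)}$;
\State set $Y_{k+1}$ to have entries $r_{ij}/(\lambda+w_{ij})$;
\EndFor
\Ensure $X_k=VY_kV^\tp$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear convergence]\label{thm:upper}
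Each iteration of Algorithm~\ref{algo:psd} takes $O(1)$ matrix operations, and
\[
\norm{X_k-X_*}\le\kappa^{5/4}\rho^k\norm{X_0-X_*},\qquad \rho\coloneqq\frac{\sqrt{w}-1}{\sqrt{w}+1}\le e^{-2/\sqrt{\kappa}}.
\]
\end{theorem}
\begin{proof}
Choose $\tau>0$ with $\tau+1/\tau=2\lambda$. Then $\lambda+w_{ij}=(\sigma_i+\tau\sigma_j)(\sigma_i+\sigma_j/\tau)/(2\sigma_i\sigma_j)$, so line~5 amounts to a diagonal scaling and two Sylvester solves. The map $M\mapsto\abs{M}$ is the reflection in the convex set $\mathcal{S}$ and is thus nonexpansive on symmetric matrices. By \eqref{eq:fix},
\[
\norm{(\lambda+\cW)(Y_{k+1}-Y_*)}\le\norm{(\lambda-\cW)(Y_k-Y_*)}\le\rho\norm{(\lambda+\cW)(Y_k-Y_*)}.
\]
We have $\norm{B(X_k-X_*)C}=\norm{\cW^{1/2}(Y_k-Y_*)}$ and $2\sqrt{\lambda}\le(\lambda+w_{ij})/\sqrt{w_{ij}}\le2\lambda$. Hence $\norm{B(X_k-X_*)C}\le\sqrt{\lambda}\,\rho^k\norm{B(X_0-X_*)C}$. Removing $B$ and $C$ costs a factor of at most $\kappa$.
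\end{proof}

\section{Lower bounds via numerical rank}\label{sec:rank}

\subsection{Computations}\label{sec:model}

Fix $\Gamma\ge16$. A matrix is \emph{$\Gamma$-bounded} if its dimensions and its norm are at most $\Gamma$. A \emph{stock} is a set of at most $\Gamma$ such matrices. It stands for everything that is precomputed without looking at $A$, and may contain $B$, $C$, their decompositions, an initial point, or the matrices that assemble and extract blocks.

Given a stock and a $\Gamma$-bounded input $A$, a \emph{computation of length $s$ from $A$} is a sequence of $\Gamma$-bounded matrices $M_1,\dots,M_s$, each obtained by one of the operations \ref{it:lin}--\ref{it:abs} from $A$, the stock, and earlier terms. We require $\abs{\alpha},\abs{\beta}\le\Gamma$ in \ref{it:lin}, and that the positive definite operands in \ref{it:syl} and \ref{it:sqrt} have eigenvalues at least $1/\Gamma$. The \emph{output} is $M_s$. No relation is assumed between the computations from different inputs, apart from their common stock. Our lower bounds will say that for some $A$ no short computation exists.

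\subsection{Growth of rank}

The first lemma is the usual alternating direction estimate \cite{Pen,BT}.

\begin{lemma}\label{lem:adi}
Let $\tau=2^{-\ell}$ for an integer $\ell\ge1$, and let $M,N$ be symmetric with eigenvalues in $[\tau,1/\tau]$. If $\rank(MT+TN)\le r$, then $d_{2\ell^2r}(T)\le\tau^2\norm{T}$.
\end{lemma}
\begin{proof}
For $p>0$ let $\varphi_p(x)=(x-p)/(x+p)$ and $T'=\varphi_p(M)T\varphi_p(N)$. Then
\[
T-T'=2p(M+pI)^{-1}(MT+TN)(N+pI)^{-1}
\]
has rank at most $r$, and so does $MT'+T'N$. Apply this $\ell$ times with each of $p=2^{-\ell},\dots,2^{\ell-1}$ and let $\varphi$ be the product of the $2\ell^2$ factors. Then $T-\varphi(M)T\varphi(N)$ has rank at most $2\ell^2r$. Since $\abs{\varphi_p}\le1$ on $(0,\infty)$ and $\abs{\varphi_p}\le1/3$ on $[p,2p]$, we have $\abs{\varphi}\le\tau$ on $[\tau,1/\tau]$.
\end{proof}

Given $s$, set $\ell=\lceil(3s+3)\log\Gamma\rceil$ and $\tau=2^{-\ell}$. Two computations of length $s$ have the same \emph{type} if at each step they apply the same operation to corresponding operands, with corresponding scalars in the same interval $[k\tau,(k+1)\tau)$, $k\in\mathbb{Z}$. Operands correspond if they are the two inputs, the same member of the stock, or the terms with the same index.

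\begin{lemma}\label{lem:growth}
Let $M_s$ and $M_s'$ be the outputs of computations of the same type from $A$ and $A'$, where $\rank(A'-A)\le r$. Then $M_s'-M_s$ is within $\Gamma^{-3}$ of a matrix of rank at most $(10\ell^2)^sr$.
\end{lemma}
\begin{proof}
Write $\partial M=M'-M$ for corresponding matrices. Suppose that, for every operand $M$ of some step, $\partial M$ is within $e$ of a matrix of rank at most $k$, where $\tau\le e\le\Gamma^{-3}$. We show that the same holds for the result with $\Gamma^3e$ and $10\ell^2k$. The lemma then follows by induction, starting from $e=\tau$ and $k=r$.

Transposes are trivial. For the rest of \ref{it:lin} and for \ref{it:inv}, use
\begin{gather*}
\partial(\alpha M+\beta N)=\alpha'\partial M+\beta'\partial N+(\alpha'-\alpha)M+(\beta'-\beta)N,\\
\partial(MN)=(\partial M)N'+M\partial N,\qquad \partial(M^{-1})=-M'^{-1}(\partial M)M^{-1}.
\end{gather*}
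These are within $\Gamma^2e$ of rank at most $2k$.

For \ref{it:syl}, we have
\[
M'\partial T+(\partial T)N'=\partial R-(\partial M)T-T\partial N.
\]
The right side is within $3\Gamma e$ of a matrix $R_0$ of rank at most $3k$, and the solution operator has norm at most $\Gamma/2$. So $\partial T$ is within $2\Gamma^2e$ of the solution $T_0$ with right side $R_0$, and $\norm{T_0}\le3\Gamma$. By Lemma~\ref{lem:adi}, $\partial T$ is within $2\Gamma^2e+3\Gamma\tau^2$ of rank at most $6\ell^2k$. The case \ref{it:sqrt} is the same, since $T=M^{1/2}$ satisfies $T'\partial T+(\partial T)T=\partial M$.

For \ref{it:abs}, symmetrize to get a symmetric $D$ of rank at most $2k$ such that $N\coloneqq M+D$ is within $e$ of $M'$. Then $\abs{N}$ is within $e$ of $\abs{M'}$. The matrices $S_M=(M^2+\tau^2I)^{1/2}$ and $S_N=(N^2+\tau^2I)^{1/2}$ are within $\tau\sqrt{\Gamma}$ of $\abs{M}$ and $\abs{N}$, and have eigenvalues in $[\tau,1/\tau]$. Their difference $T=S_N-S_M$ has norm at most $3\Gamma$ and satisfies $S_NT+TS_M=ND+DM$. By Lemma~\ref{lem:adi}, $\partial\abs{M}$ is within $e+2\tau\sqrt{\Gamma}+3\Gamma\tau^2$ of rank at most $8\ell^2k$.
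\end{proof}

\subsection{A rank criterion}

Two inputs are not enough for a lower bound, as the stock may hold both answers. We therefore take direct sums. Let $t\coloneqq\lceil\log^4\Gamma\rceil$, and for matrices $A_+,A_-$ and $\xi\in\{+,-\}^t$ write $A_\xi\coloneqq A_{\xi_1}\oplus\dots\oplus A_{\xi_t}$.

\begin{theorem}[Rank criterion]\label{thm:crit}
Let $\Gamma$ exceed an absolute constant and let $r,L$ be positive integers. Suppose that all $A_\xi$ and $X_\xi$ are $\Gamma$-bounded and
\[
\rank(A_+-A_-)\le r,\qquad d_{2^Lr}(X_+-X_-)\ge\theta\ge1/\Gamma.
\]
Then for every stock there is a $\xi$ such that any computation from $A_\xi$ whose output is within $\theta\sqrt{t}/8$ of $X_\xi$ has length greater than $L/(5\log\log\Gamma)$.
\end{theorem}
\begin{proof}
Let $g=\log\Gamma$ and $s=\lfloor L/(5\log g)\rfloor$. Suppose that every $\xi$ has such a computation of length at most $s$. By repeating the output we may assume that the length is exactly $s$. As $X_+-X_-$ has rank greater than $2^L$, we have $s\le L\le g$. So $\ell\le7g^2$ and $(10\ell^2)^s\le g^{5s}\le2^L$.

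A step has seven possible operations, at most three operands, and at most two scalars. The number of types is thus at most
\[
\bigl[7(\Gamma+s+1)^3(3\Gamma/\tau)^2\bigr]^s=2^{O(g^3)}<e^{t/8}.
\]
By Hoeffding's inequality, a Hamming ball of radius $t/4$ has at most $2^te^{-t/8}$ elements. Hence some $\xi$ and $\xi'$ that differ in $h>t/4$ places have computations of the same type. Since $\rank(A_\xi-A_{\xi'})\le hr$, Lemma~\ref{lem:growth} gives
\[
d_{2^Lhr}(X_\xi-X_{\xi'})\le\theta\sqrt{t}/4+\Gamma^{-3}.
\]
But the nonzero singular values of $X_\xi-X_{\xi'}$ are those of $X_+-X_-$, each repeated $h$ times. So the left side is at least $\theta\sqrt{h}>\theta\sqrt{t}/2$, a contradiction.
\end{proof}

In the theorems that follow, $c$ is a sufficiently large absolute constant and we assume
\begin{equation}\label{eq:range}
\kappa\ge c,\qquad 0<\eps\le\kappa^{-c},\qquad \Gamma\ge\exp\bigl(c\kappa\ln^2(1/\eps)\bigr).
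\end{equation}
The last condition leaves room for the instances. Their data and solutions will all be $\sqrt{\Gamma}$-bounded.

\section{Generalized subspace constrained approximation}\label{sec:general}

A step of \cite[Algorithm~5]{LL} consists of a projection onto $\mathcal{S}$, some sums and products, and the solution of $B^\tp BXCC^\tp+\lambda X=R$. The last is a Sylvester equation after multiplication by $(CC^\tp)^{-1}$. So if the projection takes $O(1)$ operations, then $O(\kappa\log(1/\eps))$ operations suffice in the range \eqref{eq:range}. We show that this is nearly best possible.

\begin{theorem}[Lower bound for general constraints]\label{thm:general}
Let $b_1,b_2\ge1$ and $\kappa=b_1b_2$, and assume \eqref{eq:range}. There are diagonal $B,C$ with condition numbers $b_1,b_2$, and a subspace $\mathcal{S}$ whose projection takes $O(1)$ sums and products with fixed matrices, with the following property. For every stock there is an $A$ such that any computation from $A$ whose output $X$ satisfies $\norm{X-X_*}\le\eps\norm{X_*}$ has length at least
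\[
\frac{\kappa\log(1/\eps)}{c\log\log\Gamma}.
\]
\end{theorem}
\begin{proof}
Let $L=\lfloor\kappa\ln(1/\eps)/10\rfloor$ and $j=L+4$. Index an orthonormal basis by the binary words of length at most $2j$. Let $S_0$ and $S_1$ append the letters $0$ and $1$, sending words of length $2j$ to zero, and let $\Pi$ be the projector onto the shorter words. On matrices with $U=\Pi U\Pi$, the maps
\[
\Phi(U)\coloneqq\tfrac{1}{\sqrt2}(S_0US_0^\tp+S_1US_1^\tp),\qquad
\Psi(U)\coloneqq\frac12\begin{bmatrix}U+\Phi(U)&0\\0&U-\Phi(U)\end{bmatrix}
\]
are isometries. Let $\mathcal{S}$ be the range of $\Psi$. Its projection $\Psi\Psi^*$ takes $O(1)$ sums and products. With $B=I\oplus b_1I$ and $C=I\oplus b_2I$,
\begin{equation}\label{eq:normal}
\Psi^*\bigl(B^2\Psi(U)C^2\bigr)=\tfrac14\Pi\bigl[2(\kappa^2+1)U-(\kappa^2-1)\bigl(\Phi(U)+\Phi^*(U)\bigr)\bigr]\Pi.
\end{equation}

Let $E_i$ be $2^{-i/2}$ times the projector onto words of length $i$. These matrices are orthonormal, with $\Phi(E_i)=E_{i+1}$ and $\Phi^*(E_{i+1})=E_i$ for $i<2j$, and $\Phi^*(E_0)=0$. Put
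\[
q=\frac{\kappa-1}{\kappa+1},\qquad u_i=q^i-q^{4j-i},\qquad U=\sum_{i=0}^{2j-1}u_iE_i.
\]
Since $q+1/q=2(\kappa^2+1)/(\kappa^2-1)$ and $u_{2j}=0$, the right side of \eqref{eq:normal} is $\gamma E_0$ with $\gamma=(\kappa^2-1)u_{-1}/4\in(0,\kappa^2]$. So $X_\pm=\pm\Psi(U)$ satisfies the normal equations of \eqref{eq:pro} for $A_\pm=\pm\gamma B^{-1}\Psi(E_0)C^{-1}$, which has rank six.

Now $X_+-X_-$ has as a submatrix $(u_j+u_{j-1})2^{-j/2}$ times the identity of order $2^j$. Using $u_{j-1}\ge u_j$ and $e^{-3/\kappa}\le q\le e^{-2/\kappa}$, we get
\[
d_{8\cdot2^L}(X_+-X_-)\ge u_j=q^j(1-q^{2j})\ge\sqrt{\eps},\qquad \norm{X_\pm}\le(1-q^2)^{-1/2}\le\sqrt{\kappa}.
\]
Replace $B$, $C$, $S_0$, $S_1$, $\Pi$, and the two block embeddings in $\Psi$ by their $t$-fold direct sums. Then $\Psi$ remains an isometry and the normal equations hold blockwise, so $X_\xi$ is the minimizer for $A_\xi$. The order is at most $2^{2j+2}t\le\sqrt{\Gamma}$, and $\eps\norm{X_\xi}\le\sqrt{\eps t}/8$. Apply Theorem~\ref{thm:crit} with $r=8$ and $\theta=\sqrt{\eps}$.
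\end{proof}

\section{Generalized semidefinite constrained approximation}\label{sec:psd}

In Section~\ref{sec:general} the doubling of rank was built into $\mathcal{S}$. For the semidefinite cone it has to come from $A$. We will see in Section~\ref{sec:inst} that a solution of
\begin{equation}\label{eq:three}
\cW(\Delta)+Z\Delta G^{-1}=H,\qquad Z\succeq0,\quad G\succ0,
\end{equation}
yields two instances of \eqref{eq:red} whose data differ only in off-diagonal blocks $\pm H$ and whose minimizers differ only in off-diagonal blocks $\pm\Delta$. So we want $H$ of low rank and $\Delta$ far from low rank, and we are free to choose $Z$ and $G$.

On a diagonal block where $H$ vanishes and $\Delta$ is invertible, suitable $Z$ and $G$ exist if $\Delta^\tp\cW(\Delta)$ has distinct negative eigenvalues there. We will build $\Delta$ from blocks indexed by the nodes of a binary tree, each with two halves. We then group the first half of each node with the second halves of its two children, and arrange that $\Delta^\tp\cW(\Delta)$ is so close to nilpotent on each group that a very small perturbation makes its eigenvalues negative.

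Fix $\kappa$, a number $a$, and a positive integer $m$ with
\begin{equation}\label{eq:par}
50/\sqrt{\kappa}\le a\le2^{-68},\qquad \delta\coloneqq a^m\le\kappa^{-16},
\end{equation}
and set
\[
w=\frac{\kappa+1/\kappa}{2},\qquad \eta=\frac{16}{\sqrt{w}},\qquad q=\frac{a}{2(a+\eta)}.
\]
Then
\begin{equation}\label{eq:q}
\frac{16}{\sqrt{\kappa}}\le\eta\le\frac{23}{\sqrt{\kappa}}\le\frac a2,\qquad \frac13\le q<\frac12,\qquad e^{-\eta/a}\le2q\le e^{-\eta/(2a)},\qquad\sum_{j=0}^\infty(2q)^j\le\frac1\eta.
\end{equation}
We work over $\mathbb{C}$ until the end of Section~\ref{sec:three}.

\subsection{Prescribed power sums}

We begin with the eigenvalues on a group. The bound on $z_i$ below is a weak form of a theorem of Buckholtz \cite{Buc}, and we include its short proof.

\begin{lemma}\label{lem:sums}
There are $z_1,\dots,z_m\in\mathbb{C}$ with $\abs{z_i}\le16a$ and
\[
\sum_{i=1}^mz_i^k+2\sum_{i=1}^m\bigl(q(\eta-z_i)\bigr)^k=0,\qquad k=1,\dots,m.
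\]
\end{lemma}
\begin{proof}
In terms of $\mu_k=\frac1m\sum_iz_i^k$, with $\mu_0=1$, the equations read
\[
\bigl(1+2(-q)^k\bigr)\mu_k=-2q^k\sum_{i=0}^{k-1}\binom ki\eta^{k-i}(-1)^i\mu_i.
\]
Use them to define $\mu_1,\dots,\mu_m$. We get $\mu_1=-a$. For $k\ge2$ we have $1+2(-q)^k\ge3/4$, so by induction
\[
\abs{\mu_k}\le\tfrac83\,2^{-k}\bigl((a+\eta)^k-a^k\bigr)\le\tfrac83\bigl((3/4)^k-2^{-k}\bigr)a^k\le a^k.
\]
Let $f(x)=\exp\bigl(-m\sum_{k=1}^m\mu_kx^k/k\bigr)$, and write its Taylor polynomial of order $m$ as $p(x)=\prod_{i=1}^m(1-z_ix)$. Comparing logarithms shows that $\sum_iz_i^k=m\mu_k$ for $k\le m$. For $\abs{x}\le1/(2a)$ we have $2^{-m}\le\abs{f(x)}\le2^m$. So for $\abs{x}\le1/(16a)$, Cauchy's estimate gives
\[
\abs{f(x)-p(x)}\le2^m\sum_{k>m}8^{-k}<2^{-m},
\]
and thus $p(x)\ne0$.
\end{proof}

\subsection{A nearly nilpotent direct sum}

Let $M\in\mathbb{C}^{m\times m}$ be lower bidiagonal, with $z_1,\dots,z_m$ on the diagonal and ones below it, and let
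\[
W\coloneqq M\oplus q(\eta I-M)\oplus q(\eta I-M).
\]
The subdiagonal entries are much larger than the eigenvalues. This is what makes the perturbation in the next lemma, an instance of pole placement \cite{Won}, exponentially small in $m$.

\begin{lemma}\label{lem:cell}
There are Hermitian $F,G_0\succ0$ with $\norm{W+FG_0^{-1}}\le3\delta^{1/4}$ such that $F$, $G_0$, $G_0^{-1}$ have spectral norms at most $\delta^{-13m}$.
\end{lemma}
\begin{proof}
Let $n=3m$. The matrix $W$ is lower bidiagonal with diagonal entries $\zeta_1,\dots,\zeta_n$ of modulus at most $16a$. Its subdiagonal entries are $1$ or $-q$, apart from two zeros. Let $W'$ be obtained by replacing these zeros with $\delta^{1/4}$, and let $h_1,\dots,h_{n-1}$ be its subdiagonal. With $\chi(z)=\prod_i(z-\zeta_i)$, for any $b\in\mathbb{C}^n$,
\begin{equation}\label{eq:pole}
\det(zI-W'-be_n^\tp)=\chi(z)-\sum_{i=1}^nb_i\,h_i\cdots h_{n-1}\,(z-\zeta_1)\cdots(z-\zeta_{i-1}).
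\end{equation}
Choose $b$ so that this equals $\widetilde\chi(z)\coloneqq\prod_{i=1}^n(z+i\nu)$, where $\nu=\delta/n$.

By Lemma~\ref{lem:sums} and Newton's identities, the coefficients of $z^{n-1},\dots,z^{n-m}$ in $\chi$ vanish. So the moduli of the coefficients of $\chi-\widetilde\chi$ sum to at most $2^n(16a)^m+2^n\delta\le2^{n+1}16^m\delta$. In the Newton basis that appears in \eqref{eq:pole}, the $i$th coefficient of $z^k$, $k<n$, is a sum of $\binom{k}{i-1}\le2^n$ monomials in $\zeta_1,\dots,\zeta_i$, each of modulus at most one. Also $\abs{h_i\cdots h_{n-1}}\ge3^{-n}\delta^{1/2}$. Hence
\[
\norm{b}\le2\sqrt{n}\,12^n16^m\delta^{1/2}\le2^{17m}\delta^{1/2}\le\delta^{1/4}
\]
by \eqref{eq:par}. Thus $\widetilde W\coloneqq W'+be_n^\tp$ is within $3\delta^{1/4}$ of $W$ and has eigenvalues $-\nu,\dots,-n\nu$.

Its spectral projectors $P_i=\prod_{j\ne i}(\widetilde W+j\nu I)/((j-i)\nu)$ satisfy $\norm{P_i}_2\le(3/\nu)^n\le\delta^{-6m}$. Set
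\[
G_0=\sum_{i=1}^nP_iP_i^*,\qquad F=\sum_{i=1}^ni\nu P_iP_i^*.
\]
Then $\widetilde WG_0=-F$ and $\nu G_0\preceq F\preceq G_0\preceq n\delta^{-12m}I$. Finally $G_0\succeq I/n$ by the Cauchy--Schwarz inequality, as $\sum_iP_i=I$.
\end{proof}

\subsection{A three-term matrix equation}\label{sec:three}

We now construct the block at a node. This is the step that forces $\eta$ to be of order $1/\sqrt{\kappa}$. Let $N=M-\frac\eta2I$ and $T=(wN-N^*)/(w^2-1)$, so that
\[
wT+T^*=N,\qquad \norm{T}_2\le\norm{N}_2/(w-1)\le2/w.
\]
If $\frac\eta4I\preceq P\preceq\frac\eta2I$, then $0\preceq wT^*P^{-1}T\preceq\frac{16}{w\eta}I=\frac{\eta}{16}I$. By Brouwer's fixed point theorem, some such $P$ satisfies $P=\frac\eta2I-wT^*P^{-1}T$. For $U_1=P^{1/2}$ and $U_2=P^{-1/2}T$ we then have
\[
U_1^*U_1+wU_2^*U_2=\tfrac\eta2I,\qquad U_1^*U_2=T,\qquad\norm{U_2}_2\le\sqrt{\eta}/4.
\]
Hence $\Delta_1\coloneqq U_1+U_2$ and $\Delta_2\coloneqq U_1-U_2$ have all singular values in $[\sqrt{\eta}/4,\sqrt{\eta}]$, and
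\[
\Delta_1^*(U_1+wU_2)=M,\qquad \Delta_2^*(U_1-wU_2)=\eta I-M.
\]
Let $O=\frac{1}{\sqrt2}\begin{bsmallmatrix}I&I\\I&-I\end{bsmallmatrix}$ and $\Sigma_0=O(I\oplus\kappa I)O$. We have $O(\Delta_1\oplus\Delta_2)O=\begin{bsmallmatrix}U_1&U_2\\U_2&U_1\end{bsmallmatrix}$, and in this basis the operator $\cW$ associated with $\Sigma_0$ multiplies the off-diagonal blocks by $w$. So
\begin{equation}\label{eq:node}
\cW(\Delta_1\oplus\Delta_2)=\Delta_1^{-*}M\oplus\Delta_2^{-*}(\eta I-M).
\end{equation}

Let $D=\lceil2(a/\eta)\ln(1/\delta)\rceil$, so that $(2q)^D\le\delta$ by \eqref{eq:q}. With $\omega$ ranging over binary words of length $\abs{\omega}\le D$, define
\[
\Sigma=\bigoplus_\omega\Sigma_0,\qquad \Delta=\bigoplus_\omega q^{\abs{\omega}/2}(\Delta_1\oplus\Delta_2).
\]
By \eqref{eq:node}, both $\Delta$ and $\cW(\Delta)$ are block diagonal with $m\times m$ blocks, which we label $(\omega,1)$ and $(\omega,2)$. For $\abs{\omega}<D$, form a group from the blocks $(\omega,1)$, $(\omega0,2)$, $(\omega1,2)$. On this group
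\[
\Delta=q^{\abs{\omega}/2}K,\qquad\cW(\Delta)=q^{\abs{\omega}/2}K^{-*}W,\qquad\text{where } K\coloneqq\Delta_1\oplus\sqrt{q}\Delta_2\oplus\sqrt{q}\Delta_2,
\]
and $\norm{K^{-1}}_2\le7/\sqrt{\eta}$. The blocks that belong to no group are the second block of the empty word and the first blocks of the words of length $D$. Define block diagonal $G\succ0$ and $Z\succeq0$ by
\[
G=q^{\abs{\omega}/2}G_0,\qquad Z=q^{\abs{\omega}/2}K^{-*}FK^{-1}
\]
on the group of $\omega$, and by $G=q^{\abs{\omega}/2}I$ and $Z=0$ on an ungrouped block $(\omega,i)$. On the group of $\omega$,
\[
\cW(\Delta)+Z\Delta G^{-1}=q^{\abs{\omega}/2}K^{-*}(W+FG_0^{-1}).
\]
We have thus solved \eqref{eq:three} up to a small error:
\begin{equation}\label{eq:HE}
\cW(\Delta)+Z\Delta G^{-1}=H+E,
\end{equation}
where $H$ is the contribution of the second block of the empty word and $E$ is the rest. By Lemma~\ref{lem:cell}, \eqref{eq:q}, and $\norm{\Delta_1^{-*}M}_2\le8/\sqrt{\eta}$,
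\[
\norm{E}^2\le\frac1\eta\cdot\frac{49}{\eta}\cdot9\delta^{1/2}+(2q)^D\,\frac{64m}{\eta}\le\frac{505\,\delta^{1/2}}{\eta^2}.
\]

Finally, replace each complex entry $x+y\sqrt{-1}$ by $\begin{bsmallmatrix}x&-y\\y&x\end{bsmallmatrix}$. This preserves \eqref{eq:HE} and semidefiniteness, turns adjoints into transposes, and doubles the multiplicity of every singular value. From now on all matrices are real, $\Sigma$ is symmetric with eigenvalues $1$ and $\kappa$, and
\begin{equation}\label{eq:real}
\rank(H)\le2m,\qquad\norm{E}\le2\sqrt{\kappa}\,\delta^{1/4},\qquad\norm{\Delta}\le2\sqrt{m}.
\end{equation}
For each $j\le D$, the words of length $j$ give $\Delta$ at least $4m\cdot2^j$ singular values that are no smaller than $q^{j/2}\sqrt{\eta}/4$.

\subsection{Two semidefinite Procrustes problems}\label{sec:inst}

\begin{lemma}\label{lem:inst}
Assume \eqref{eq:par} and let $L=\lfloor a\sqrt{\kappa}\ln(1/\delta)/100\rfloor$. There are a diagonal $B$ of order at most $\delta^{-\sqrt{\kappa}}$, with diagonal entries $1$ and $\kappa$, and matrices $A_\pm$, such that the minimizers $X_\pm$ of $\norm{A_\pm-BX}$ over $X\succeq0$ satisfy
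\[
\rank(A_+-A_-)\le4m,\qquad d_{4m\cdot2^L}(X_+-X_-)\ge\delta^{1/4},\qquad\norm{X_+-X_-}\le7\sqrt{m}.
\]
Moreover $\norm{A_\pm},\norm{X_\pm}\le\delta^{-c_0m}$ for an absolute constant $c_0$.
\end{lemma}
\begin{proof}
Let $B=\Sigma\oplus\Sigma$, which an orthogonal change of basis will make diagonal at the end. Its order is at most $2^{D+4}m\le\delta^{-\sqrt{\kappa}}$. For $C=I$, the matrix $V=B^{-1/2}$ satisfies \eqref{eq:gsvd} with $B$ in the role of $\Sigma$. So our problem becomes \eqref{eq:red} under
\begin{equation}\label{eq:back}
X=B^{-1/2}YB^{-1/2},\qquad A=B^{-1/2}QB^{1/2},
\end{equation}
with the operator $\cW$ of Section~\ref{sec:three} acting on each of the four blocks. Define
\[
\widehat Y_\pm=\begin{bmatrix}\Delta G^{-1}\Delta^\tp&\pm\Delta\\\pm\Delta^\tp&G\end{bmatrix},\qquad
\widehat Z_\pm=\begin{bmatrix}I\\\mp G^{-1}\Delta^\tp\end{bmatrix}Z\begin{bmatrix}I&\mp\Delta G^{-1}\end{bmatrix}.
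\]
Both are positive semidefinite and $\widehat Y_\pm\widehat Z_\pm=0$. By \eqref{eq:kkt}, $\widehat Y_\pm$ solves \eqref{eq:red} for $\widehat Q_\pm\coloneqq\cW(\widehat Y_\pm)-\widehat Z_\pm$. The diagonal blocks of $\widehat Q_\pm$ do not depend on the sign, and by \eqref{eq:HE} its upper right block is $\pm(H+E)$. Let
\[
Q_\pm=\widehat Q_\pm\mp\begin{bmatrix}0&E\\E^\tp&0\end{bmatrix},
\]
let $Y_\pm$ be the corresponding minimizers, and define $A_\pm$ and $X_\pm$ by \eqref{eq:back}. Then $\rank(A_+-A_-)\le4m$.

Adding the variational inequalities for $Y_\pm$ and $\widehat Y_\pm$ gives
\[
\norm{Y_\pm-\widehat Y_\pm}^2\le\langle Y_\pm-\widehat Y_\pm,\cW(Y_\pm-\widehat Y_\pm)\rangle\le\langle Y_\pm-\widehat Y_\pm,Q_\pm-\widehat Q_\pm\rangle.
\]
So by \eqref{eq:real}, $Y_+-Y_-$ is within $6\sqrt{\kappa}\,\delta^{1/4}\le1$ of $2\begin{bsmallmatrix}0&\Delta\\\Delta^\tp&0\end{bsmallmatrix}$. In particular $\norm{X_+-X_-}\le\norm{Y_+-Y_-}\le7\sqrt{m}$. As $L\le D$, this block matrix has at least $8m\cdot2^L$ singular values no smaller than $q^{L/2}\sqrt{\eta}/2$. By \eqref{eq:q}, $(2q)^{L/2}\ge e^{-L\eta/(2a)}\ge\delta^{1/8}$. Since $\delta^{1/8}\le\kappa^{-2}$,
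\[
\kappa\,d_{4m\cdot2^L}(X_+-X_-)\ge d_{4m\cdot2^L}(Y_+-Y_-)\ge\sqrt{\eta}\,\delta^{1/8}-6\sqrt{\kappa}\,\delta^{1/4}\ge\kappa^{-1/4}\delta^{1/8}\ge\kappa\,\delta^{1/4}.
\]

It remains to bound the norms. After a permutation, $\widehat Y_\pm$ and $\widehat Z_\pm$ are direct sums over the groups and the ungrouped blocks. By Lemma~\ref{lem:cell} and $1/\eta\le\kappa\le1/\delta$, a summand associated with $\omega$ has norm at most $q^{\abs{\omega}/2}\delta^{-O(m)}$. Now $\sum_\omega q^{\abs{\omega}}\le1/\eta$, and passing to $A_\pm$ and $X_\pm$ costs at most a fixed power of $\kappa$.
\end{proof}

\subsection{Lower bound theorems}

Let $\mathcal{S}$ be the positive semidefinite cone and $C=I$. If the matrix $B$ in Lemma~\ref{lem:inst} is replaced by its $t$-fold direct sum, then \eqref{eq:kkt} holds blockwise, so $X_\xi$ is the minimizer for $A_\xi$. We now choose $a$ and $m$ in two ways.

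\begin{theorem}[Lower bound for the semidefinite cone]\label{thm:warm}
Assume \eqref{eq:range}. There are a diagonal $B$ with diagonal entries $1$ and $\kappa$, and an initial point $X_0\succeq0$, with the following property. For every stock there is an $A$ such that any computation from $A$ whose output $X$ satisfies $\norm{X-X_*}\le\eps\norm{X_0-X_*}$ has length at least
\[
\frac{\sqrt{\kappa}\log(1/\eps)}{c\log\log\Gamma}.
\]
\end{theorem}
\begin{proof}
Take $a=2^{-68}$ and $m=\lfloor\ln(1/\eps)/\ln(1/a)\rfloor$, so that $\eps\le\delta\le\eps/a$. For large $c$, \eqref{eq:range} implies \eqref{eq:par} and $\delta^{1/4}\ge1/\Gamma$, and it makes all $A_\xi$ and $X_\xi$ from Lemma~\ref{lem:inst} $\sqrt{\Gamma}$-bounded. Let $X_0$ be the $t$-fold direct sum of $(X_++X_-)/2$. For every $\xi$,
\[
\eps\norm{X_0-X_\xi}\le4\delta\sqrt{mt}\le\delta^{1/4}\sqrt{t}/8.
\]
Apply Theorem~\ref{thm:crit} with $r=4m$ and $\theta=\delta^{1/4}$, and note that $L=\Omega(\sqrt{\kappa}\log(1/\eps))$.
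\end{proof}

Here the initial error is measured from a specially chosen $X_0$. At a small cost in the exponent, we may start from zero and ask for only polynomially small relative error.

\begin{theorem}[Lower bound at polynomial accuracy]\label{thm:cold}
Let $0<\beta<1/2$, let $\kappa$ be sufficiently large depending on $\beta$, and assume \eqref{eq:range} with $\eps=\kappa^{-c/\beta}$. There is a diagonal $B$ with diagonal entries $1$ and $\kappa$ with the following property. For every stock there is an $A$ such that any computation from $A$ whose output $X$ satisfies $\norm{X-X_*}\le\eps\norm{X_*}$ has length at least
\[
\frac{\kappa^{1/2-\beta}}{\log\log\Gamma}.
\]
\end{theorem}
\begin{proof}
Take $a=\kappa^{-\beta}$ and $m=\lceil16/\beta\rceil\le17/\beta$. Then $\kappa^{-17}\le\delta\le\kappa^{-16}$, and \eqref{eq:par} holds for large $\kappa$. Again $\delta^{1/4}\ge1/\Gamma$ and all $A_\xi$ and $X_\xi$ are $\sqrt{\Gamma}$-bounded. If $c$ is large in terms of $c_0$, then
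\[
\eps\norm{X_\xi}\le\kappa^{-(c-289c_0)/\beta}\sqrt{t}\le\delta^{1/4}\sqrt{t}/8.
\]
Apply Theorem~\ref{thm:crit} as before, with $L\ge0.16\,\kappa^{1/2-\beta}\ln\kappa-1\ge5\kappa^{1/2-\beta}$.
\end{proof}

\section{Conclusion}

Counted in matrix operations, uniformly in the dimension and up to logarithmic factors, the problems of \cite{LL} exhibit three different costs. The symmetry constraint takes $O(1)$ operations once the \textsc{gsvd} of $B$ and $C^\tp$ is known, the semidefinite constraint takes $\sqrt{\kappa}\log(1/\eps)$, and a general convex constraint with an inexpensive projection takes $\kappa\log(1/\eps)$. The invariance of the semidefinite cone under congruence saves a square root, and no combination of the operations \ref{it:lin}--\ref{it:abs} saves a further power of $\kappa$. We do not know whether the factor $\log\log\Gamma$ can be removed, nor what the optimal rates are for the correlation, nonnegative, and stochastic constraints, whose usual projection steps act entrywise.

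\end{document}
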